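\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\cE}{\mathcal{E}}

\title{A Berry--Esseen theorem for the skewed Euler--Maruyama scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yokoi and Sato showed that the Euler--Maruyama scheme has weak order $1/2$ for smooth test functions when its noise shares only two moments with the Gaussian.
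We prove the same order for discontinuous test functions, and in particular uniformly over indicators of convex sets.
The noise needs only a finite third moment and may be discrete.
The equation needs H\"ormander's condition only at its starting point.
The rate and the moment exponent are optimal, and the result fails if H\"ormander's condition is dropped.
For nonlattice noise we also identify the leading term of the error.
\end{abstract}

\section{Introduction}
Stochastic gradient algorithms are often studied as discretizations of a stochastic differential equation (SDE), although their noise is not Gaussian.
To justify this view, Yokoi and Sato \cite{YS} introduced the skewed Euler--Maruyama (EM) scheme, in which only the mean and the variance of the noise are prescribed.
Their main theorem bounds its weak error by $C\sqrt\eps$, where $\eps$ is the stepsize and $C$ depends on several derivatives of the test function.
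It therefore does not apply to distribution functions or to probabilities of credible regions.

The sharp results available for such quantities assume that the noise has an absolutely continuous component \cite{BT,KM,BR,Rey}.
This excludes minibatch noise and the two-point noise used in \cite{YS}.
In this paper we remove that assumption.
The resulting theorem asks of the noise what the classical Berry--Esseen theorem asks, and of the SDE what H\"ormander's theorem asks.
Table~\ref{tab} compares it with earlier work.

\begin{table}[t]
\caption{Weak Error Bounds for EM Schemes}\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
&\textbf{Noise}&\textbf{SDE}&\textbf{Test function}&\textbf{Order}\\
\midrule
This paper&Any, three moments&H\"ormander at $x_0$&Convex sets and more&$1/2$\\
Yokoi--Sato \cite{YS}&Any, finite moments&May be degenerate&Smooth&$1/2$\\
Rey \cite{Rey}&Doeblin, all moments&H\"ormander at $x_0$&Bounded measurable&$1/2$\\
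Bally--Talay \cite{BT}&Gaussian&Uniform H\"ormander&Bounded measurable&$1$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item Section~\ref{sec:BE}: we prove weak order $1/2$, with no logarithmic loss, for a class of discontinuous test functions, and we show by examples that the statement is sharp.
\item Section~\ref{sec:Edge}: we compute the coefficient of $\sqrt\eps$ for nonlattice noise. Under Cram\'er's condition and a fourth moment, the remainder has every order below $1$.
\item Appendix~\ref{app:decay}: we prove the main tool, a decay estimate for the characteristic function of the scheme that uses no smoothness of the noise distribution.
\end{itemize}

\section{Weak order for discontinuous test functions}\label{sec:BE}
We first recall what is known about the scheme and then state the new bound.
Consider
\begin{equation}\label{eq:sde}
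dx_t=a(x_t)\,dt+B(x_t)\,dW_t,\qquad 0\le t\le T,
\end{equation}
with a given $x_0\in\R^D$ and a Wiener process $W$ in $\R^M$.
Let $B_1,\dots,B_M$ be the columns of $B$, and put $B_0=a-\frac12\sum_{i=1}^M(\nabla B_i)B_i$ and $\br x=1+|x|$.

\begin{assumption}\label{as:coef}
The functions $a$ and $B$ are $C^\infty$ and globally Lipschitz, and each of their derivatives has polynomial growth.
\end{assumption}

\begin{assumption}\label{as:noise}
The vectors $\xi,\xi_0,\xi_1,\dots$ in $\R^M$ are i.i.d., with $\E\xi=0$, $\E\xi\xi^\top=I$, and $\E|\xi|^q<\infty$ for some $q\ge3$.
\end{assumption}

\subsection{Review: smooth test functions}
With $\eps=T/K$ and $t_k=k\eps$, the skewed EM scheme is
\begin{equation}\label{eq:scheme}
y_{k+1}=y_k+\eps a(y_k)+\sqrt\eps\,B(y_k)\xi_k,\qquad y_0=x_0 .
\end{equation}
Theorem~1 of \cite{YS} gives $|\E f(y_k)-\E f(x_{t_k})|\le C\sqrt\eps$ for smooth $f$, through a third-order Taylor expansion.
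Suppose that $x_T$ has a rapidly decreasing density, and mollify the indicator of a convex set at scale $r$.
The error is then bounded by $C(r+\sqrt\eps\,r^{-3})$, which gives only order $1/8$.

\subsection{Review: noise with a density component}
Discontinuous test functions require some nondegeneracy (see Section~\ref{sec:ex}).
We use the parabolic H\"ormander condition at a single point.

\begin{assumption}\label{as:hor}
The fields $B_i$ and the iterated Lie brackets $[B_{j_1},[\dots,[B_{j_l},B_i]\dots]]$, where $1\le i\le M$, $l\ge1$ and $0\le j_1,\dots,j_l\le M$, span $\R^D$ at $x_0$.
\end{assumption}

The closest earlier result is due to Rey \cite{Rey}.
Under Assumptions~\ref{as:coef}--\ref{as:hor} he obtains order $1/2$ in total variation, provided that $\xi$ has moments of all orders and satisfies the Doeblin condition.
That condition says that the law of $\xi$ dominates a positive multiple of Lebesgue measure on a ball, and the proof integrates by parts against this component.
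If $\xi$ is discrete, the total variation distance between $y_K$ and $x_T$ equals $1$.
The class of test functions must therefore be restricted.

\subsection{Proposal: a Berry--Esseen bound}
As in the classical theory \cite{BhR}, we restrict the average oscillation of $f$.

\begin{definition}
Fix $\kappa\ge D+1$. For a Borel function $f:\R^D\to\R$, let $\osc_rf(x)$ be its oscillation on the open ball of radius $r$ about $x$, and set
\[
[f]=\sup_x\frac{|f(x)|}{\br x^q}+\sup_{0<r\le1}\frac1r\int\osc_rf(x)\,\br x^{-\kappa}dx .
\]
\end{definition}

The $r$-neighborhood of the boundary of a convex set meets a ball of radius $R\ge1$ in volume at most $C_DR^{D-1}r$ for $r\le 1$.
Hence $[\one_A]$ is bounded uniformly over convex Borel sets $A$.
The norm is also finite for Lipschitz functions and for indicators of bounded Lipschitz domains.

\begin{theorem}\label{thm:BE}
Suppose Assumptions~\ref{as:coef}, \ref{as:noise} and \ref{as:hor}.
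There is a constant $C$, depending only on $a,B,x_0,T,q,\kappa$ and the law of $\xi$, such that
\[
|\E f(y_K)-\E f(x_T)|\le C\,[f]\,\sqrt\eps
\]
for all $K\ge1$ and all $f$ with $[f]<\infty$.
In particular, $\E|\xi|^3<\infty$ suffices for
\[
\sup_{A\ \mathrm{convex}}|\PP(y_K\in A)-\PP(x_T\in A)|\le C\sqrt\eps .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has two main steps.
First, we resample a sparse random set of increments.
The phase $\zeta\cdot y_k$ becomes an almost linear function of independent signs, and this forces the characteristic function to decay.

The second step deals with lattice resonances.
The Jacobian of the scheme can carry an admissible frequency to one at which the noise gives no decay.
We therefore insert a band-limited perturbation of size $\sqrt\eps$ shortly after time $0$, while the Jacobian is still close to the identity.
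The perturbed scheme satisfies a local limit theorem, and a weighted density bound lets us remove the perturbation at cost $O(\sqrt\eps)$.

\subsection{Example}\label{sec:ex}
Let $T=1$ and $x_0=0$.
The two-point noise of \cite{YS} takes the values $\sqrt{3/2}$ and $-\sqrt{2/3}$ with probabilities $0.4$ and $0.6$.
\begin{enumerate}
\item \emph{The rate is optimal.}
For $dx=dW$ and this noise, $y_K$ has atoms of mass at least $c\sqrt\eps$.
\item \emph{The exponent $3$ is optimal.}
For $dx=dW$, take a symmetric $\xi$ of variance one with $\PP(|\xi|>r)\asymp r^{-s}$ as $r\to\infty$, where $2<s<3$.
Then $\E\cos(\theta\xi)-1+\theta^2/2\asymp|\theta|^s$ near $0$.
The error for $f=\cos$ is thus of order $\eps^{s/2-1}$, which is larger than $\sqrt\eps$.
\item \emph{Assumption~\ref{as:hor} cannot be dropped.}
Let $dx^{(1)}=dW$ and $dx^{(2)}=x^{(1)}dW$.
At time $1$ the solution lies on the boundary of the closed convex set $A=\{2x^{(2)}\ge(x^{(1)})^2-1\}$.
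The scheme satisfies $2y_K^{(2)}=(y_K^{(1)})^2-\eps\sum_k\xi_k^2$.
For the two-point noise, $\PP(y_K\in A)\to1/2$, whereas $\PP(x_T\in A)=1$.
\end{enumerate}

\section{Leading term of the error}\label{sec:Edge}
The first example above has an error of order $\sqrt\eps$ caused by a lattice.
We now show that for nonlattice noise, skewness is the only source of error at this order.

\subsection{Proposal: an Edgeworth expansion}
For a smooth $\varphi$ whose derivatives have polynomial growth, let $u(t,x)=\E[\varphi(x_T)\mid x_t=x]$ and
\[
\mathcal Su=\frac16\sum_{i,j,l=1}^M\E[\xi^i\xi^j\xi^l]\,\nabla^3u\,(B_i,B_j,B_l),
\qquad
\Lambda(\varphi)=\int_0^T\E\,\mathcal Su(t,x_t)\,dt .
\]

\begin{theorem}\label{thm:Edge}
Suppose Assumptions~\ref{as:coef}, \ref{as:noise} and \ref{as:hor}.
There is a Schwartz function $p_1$ with $\int e^{i\zeta\cdot x}p_1(x)\,dx=\Lambda(x\mapsto e^{i\zeta\cdot x})$ for all $\zeta\in\R^D$.
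Put
\[
\Delta(\eps)=\sup_{[f]\le1}\Big|\E f(y_K)-\E f(x_T)-\sqrt\eps\int fp_1\,dx\Big| .
\]
\begin{enumerate}
\item If $|\E e^{i\theta\cdot\xi}|<1$ for all $\theta\ne0$, then $\Delta(\eps)=o(\sqrt\eps)$.
\item If $q\ge4$ and Cram\'er's condition $\limsup_{|\theta|\to\infty}|\E e^{i\theta\cdot\xi}|<1$ holds, then $\Delta(\eps)=O(\eps^\gamma)$ for every $\gamma<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

If the third moments vanish, as in the simplified EM scheme, then $p_1=0$.
For instance, noise that is uniform on the sphere of radius $\sqrt M$, $M\ge2$, gives every order below $1$ on convex sets, although its law is singular.

\subsection{Example}
Let $\pi$ be a posterior density such that $\nabla\log\pi$ satisfies Assumption~\ref{as:coef}.
The skewed unadjusted Langevin algorithm of \cite{YS} is \eqref{eq:scheme} with $a=\nabla\log\pi$ and $B=\sqrt2I$.
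Theorem~\ref{thm:BE} gives
\[
\sup_{A\ \mathrm{convex}}|\PP(y_K\in A)-\pi(A)|\le d_{\mathrm{TV}}(\mathrm{Law}(x_T),\pi)+C\sqrt\eps ,
\]
where $C$ depends on $T$ and no log-concavity is needed.
Both theorems also cover the dynamics with momentum, $d\theta=v\,dt$ and $dv=(\nabla\log\pi(\theta)-v)\,dt+\sqrt2\,dW$.
There the brackets $[B_0,B_i]$ supply the directions that receive no noise.

\subsection{Related work}
Expansions of the weak error for smooth test functions go back to Talay and Tubaro \cite{TT}, and Lemma~\ref{lem:smooth} below is their argument.
Bally and Talay \cite{BT} treated measurable test functions for Gaussian noise.
Under ellipticity, Konakov and Mammen \cite{KM} obtained Edgeworth expansions for noise with a smooth density, and Bally and Rey \cite{BR} obtained total variation bounds under the Doeblin condition.
For coin-tossing approximations of irregular one-dimensional diffusions, Ankirchner, Kruse and Urusov \cite{AKU} proved Wasserstein rate $1/4$.

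For sums of independent vectors our statements are classical \cite{BhR}, and band-limited smoothing is Esseen's device.
Random walks on nilpotent groups are studied in \cite{BP,DH,BB}.
In particular, B\'enard and Breuillard \cite{BB} allow arbitrary increments with three moments and obtain order $1/2$ for smooth test functions.

Bounding a nonlinear characteristic function through auxiliary signs or swaps is an idea found in Bentkus and G\"otze \cite{BG} and in Diaconis and Hough \cite{DH}.
Walsh expansions and hypercontractivity were used for this purpose by Berkowitz \cite{Ber}.
The phases in those three works are explicit polynomials, whereas ours is a composition of $K$ nonlinear random maps.

\section{Conclusion}
The weak order $1/2$ of the skewed EM scheme extends to probabilities of convex sets under a third moment and H\"ormander's condition at the starting point.
For nonlattice noise the error at this order is an explicit linear function of the third moments.
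We have not tracked the dependence of the constants on $T$ or on the dimension, and our method does not reach $\gamma=1$ in Theorem~\ref{thm:Edge}.

\appendix
\section{Preliminary lemmas}\label{app:pre}
By rescaling time we take $T=1$.
We may assume that $\eps$ is small.
Constants never depend on $\eps$, on frequencies or on time indices.
We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for the operator norm, and $X_t(x)$ for the flow of \eqref{eq:sde}.

Let $b\in(0,1)$ be a small constant, to be fixed later.
Other constants may depend on $b$.
Define
\[
z_k=\sqrt\eps\,\xi_k\one\{\sqrt\eps|\xi_k|\le b\},\qquad
F_z(x)=x+\eps a(x)+B(x)z,\qquad
Y_{j,k}=F_{z_{k-1}}\circ\dots\circ F_{z_j}.
\]
We take $b$ and $\eps\le b$ so small that $\|\nabla F_z-I\|\le1/2$ for $|z|\le b$.
Put
\[
\tau=\sqrt\eps+\E\big[|\xi|^3\min(1,\sqrt\eps|\xi|)\big].
\]
Then $\tau\to0$ as $\eps\to0$, and $\tau=O(\sqrt\eps)$ if $q\ge4$.
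We have $\E|z_k|^p\le M\eps$ for all $p\ge2$, and
\begin{equation}\label{eq:mom}
|\E z_k|+|\E z_kz_k^\top-\eps I|+|\E z_k^{\otimes3}-\eps^{3/2}\E\xi^{\otimes3}|+\E|z_k|^4\le C\eps^{3/2}\tau .
\end{equation}

\begin{definition}
A random smooth function $\Phi$ on $\R^D$ is \emph{tame} if $\|\partial^\beta\Phi(x)\|_p$ is bounded by a polynomial in $|x|$ for every $\beta$ and $p<\infty$.
A \emph{tame map} is a tame $\Psi:\R^D\to\R^D$ such that $(\nabla\Psi)^{-1}$ exists and is tame.

Let $w$ be a smooth function of some of the increments $z_k$, possibly depending also on independent randomness.
We call $w$ \emph{regular} if the following holds.
Freeze the variables $(z_k)_{k\in S}$ at any points of norm at most $b$.
Then every partial derivative of $w$ in these variables, of order $d\ge0$, has $L^p$ norm at most $C(|S|,d,p)$ for all $p<\infty$.

For families, all these bounds are required to be uniform.
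\end{definition}

By the chain rule and conditioning, both kinds of tameness are preserved under composition of independent factors.

\begin{lemma}\label{lem:tame}
The maps $Y_{j,k}$ and $X_t$, $t\le1$, are tame maps.
If $\Phi$ is tame and independent of $z_j,\dots,z_{k-1}$, then each $\partial^\beta(\Phi\circ Y_{j,k})(x)$ is regular in these increments, uniformly for bounded $x$.
\end{lemma}
\begin{proof}
For $X_t$ this is standard.
Suppose that $U_k$ and $V_k\ge0$ are adapted, and that $U_{k+1}-U_k$ has conditional mean $O(\eps(|U_k|+V_k))$ and conditional $p$-th moment $O(\eps(|U_k|+V_k)^p)$ for all $p\ge2$.
Taylor's formula for $|\cdot|^p$ gives
\begin{equation}\label{eq:gron}
\E|U_{k+1}|^p\le(1+C\eps)\E|U_k|^p+C\eps\,\E V_k^p .
\end{equation}
This applies to $Y_{j,k}(x)$ with $V_k=1$.
It applies inductively to the derivatives, with $V_k$ a polynomial in the norms of $Y_{j,k}(x)$ and its lower derivatives.
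It also applies to the inverse Jacobian, because $(\nabla F_z)^{-1}=I-\sum_iz^i\nabla B_i+O(\eps+|z|^2)$.

Freezing $|S|$ increments splits $Y_{j,k}$ into $|S|+1$ independent tame maps and $|S|$ maps $F_z$.
The derivatives of $F_z(x)$ in $(x,z)$ have polynomial growth, so the chain rule gives regularity.
\end{proof}

When the starting point $x$ is understood, we write $Y_k=Y_{0,k}(x)$ and $J_k=\nabla Y_{0,k}(x)$.

\begin{lemma}\label{lem:exit}
Let $r\in(0,1]$ and $N\ge1$.
If $b$ is small enough, then for $|x-x_0|\le1$ and $t=n\eps\le1$,
\[
\PP\Big(\max_{k\le n}\big(|Y_k-x|+\|J_k-I\|\big)>r\Big)\le Ct^N .
\]
\end{lemma}
\begin{proof}
Stop $(Y_k,J_k)$ when it first leaves this neighborhood.
The increments of the stopped process are at most $C_0b$, where $C_0$ does not depend on $b$.
Their conditional means and second moments are $O(\eps)$.
To leave, the process must complete at least $\lfloor r/((C_0+1)b)\rfloor$ successive displacements of size at least $b$.
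By Doob's inequality, each is completed before time $t$ with conditional probability at most $Ct/b^2$.
Choose $b$ so that at least $N$ displacements are needed.
\end{proof}

Next we record the one-step error.
Let $u(t,x)=\E\varphi(X_{t_n-t}(x))$, where $\varphi$ is smooth with derivatives of polynomial growth, and let $\mathcal L$ be the generator of \eqref{eq:sde}.
For $k<n$,
\[
u(t_k,\cdot)=u(t_{k+1},\cdot)+\eps\mathcal Lu(t_{k+1},\cdot)+\int_{t_k}^{t_{k+1}}(t-t_k)\mathcal L^2u(t,\cdot)\,dt .
\]
Expand $u(t_{k+1},F_z(x))$ about $x$ to third order with integral remainder, and use \eqref{eq:mom}.
This gives
\begin{equation}\label{eq:step}
\E u(t_{k+1},F_{z_k}(x))-u(t_k,x)=\eps^{3/2}\mathcal Su(t_{k+1},x)
+\sum_{|\beta|\le4}\sum_{c}\int c(x)\,\partial^\beta u\big(t,(1-\sigma)x+\sigma F_z(x)\big)\,d\mu_{k,\beta,c}.
\end{equation}
Here $c$ ranges over a fixed finite set of deterministic tame functions.
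The $\mu_{k,\beta,c}$ are signed measures on $\{t\in[t_k,t_{k+1}],\ \sigma\in[0,1],\ |z|\le b\}$.
They do not depend on $x$ and have total variation $O(\eps^{3/2}\tau)$.

\begin{lemma}\label{lem:smooth}
Fix $l\ge0$.
If $|\partial^\beta\varphi|\le\br\cdot^l$ for $|\beta|\le4$, then $|\E\varphi(Y_n)-\E\varphi(X_{t_n}(x))|\le C\sqrt\eps$ for $n\le K$ and bounded $x$.
If the bound holds for $|\beta|\le7$ and $x=x_0$, then
\[
\E\varphi(Y_K)-\E\varphi(x_T)=\sqrt\eps\,\Lambda(\varphi)+O(\sqrt\eps\,\tau).
\]
\end{lemma}
\begin{proof}
Evaluate \eqref{eq:step} at $Y_k$, take expectations and sum over $k$.
This proves the first claim.
For the second, apply the first claim to $\mathcal Su(t_{k+1},\cdot)$ to replace $Y_k$ by $x_{t_k}$, at total cost $O(\eps)$.
The remaining Riemann sum differs from $\sqrt\eps\Lambda(\varphi)$ by $O(\eps^{3/2})$, because $\E\mathcal Su(s,x_t)$ is Lipschitz in $(s,t)$.
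\end{proof}

Assumption~\ref{as:hor} enters only through the following known estimate for the diffusion.

\begin{theorem}[{Kusuoka and Stroock \cite[Theorem 2.17 and Corollary 3.25]{KS}}]\label{thm:KS}
Under Assumptions~\ref{as:coef} and \ref{as:hor}, there is $r_0\in(0,1/4]$ with the following property.
For each $p<\infty$, the matrix
\[
\mathcal C_h(x)=\int_0^h(\nabla X_s(x))^{-1}BB^\top(X_s(x))(\nabla X_s(x))^{-\top}ds
\]
satisfies $\E\|\mathcal C_h(x)^{-1}\|^p\le C_ph^{-L(p)}$ for some $L(p)<\infty$, all $0<h\le1$ and all $|x-x_0|\le2r_0$.
\end{theorem}

The Malliavin integration by parts formula then gives, for all $\alpha,\beta,N$,
\begin{equation}\label{eq:KS}
\big|\partial_\zeta^\alpha\partial_x^\beta\,\E e^{i\zeta\cdot X_t(x)}\big|\le C\br\zeta^{-N},\qquad \tfrac12\le t\le1,\quad|x-x_0|\le2r_0 .
\end{equation}
In particular, $x_T$ has a Schwartz density $p_0$.
We now transfer the nondegeneracy to the scheme.

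\begin{lemma}\label{lem:nondeg}
There is $L_1$ such that the following holds for every $N$, once $b$ is small enough in terms of $N$.
Let $\ell$ be a constant with $P_\ell:=\PP(|\xi|\le\ell)\ge1/2$, and put
\[
\Gamma_n=\eps\sum_{k<n}\one\{|\xi_k|\le\ell\}\,J_{k+1}^{-1}BB^\top(Y_k)J_{k+1}^{-\top}.
\]
If $|x-x_0|\le r_0$, $t=n\eps\le1$ and $\eps\le t^{L_1}$, then $\PP(\lambda_{\min}(\Gamma_n)<t^{L_1})\le Ct^N$.
\end{lemma}
\begin{proof}
We may assume that $t$ is small.
Put $L_0=L(1)+1$, $L_1=16L_0+2$, $j=\lfloor t^2/\eps\rfloor$, $h=j\eps$ and $s=h^{L_0}$.

First consider one block of $j$ steps, started within $2r_0$ of $x_0$.
Let $\Gamma'_j=\eps\sum_{k<j}J_k^{-1}BB^\top(Y_k)J_k^{-\top}$.
The triple $(Y,J,\Gamma')$ is the scheme with increments $z_k$ for the SDE solved by $(X,\nabla X,\mathcal C)$.
Multiply the coefficients of this system by a smooth compactly supported cutoff in $(Y,J)$ that equals $1$ on $\{|Y-x_0|\le1,\ \|J-I\|\le1/4\}$ and vanishes for $\|J-I\|\ge1/2$.
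Up to time $h$, this changes each process only on an event of probability $O(h)$.

Mollification gives a $[0,1]$-valued function of a symmetric matrix that equals $0$ when $\lambda_{\min}\le3s$ and $1$ when $\lambda_{\min}\ge4s$, and whose first four derivatives are $O(s^{-4})$.
Apply the first claim of Lemma~\ref{lem:smooth}, which does not use invertibility of the steps, to this function and the cut-off system.
Theorem~\ref{thm:KS} gives $\PP(\lambda_{\min}(\mathcal C_h)<4s)=O(h)$, so
\[
\PP(\lambda_{\min}(\Gamma'_j)\le3s)\le C(h+\sqrt\eps\,s^{-4})\le Ct .
\]
Moreover $\|\Gamma_j-P_\ell\Gamma_j'\|_2\le C\sqrt\eps$.
Indeed, replacing $J_{k+1}$ by $J_k$ costs $O(\sqrt\eps)$, and what remains is a martingale with increments of $L^2$ norm $O(\eps)$.
Hence $\lambda_{\min}(\Gamma_j)\ge s$ with probability at least $1/2$.
Call the block good in that case.

The interval $[0,t]$ contains $\lfloor1/t\rfloor$ consecutive blocks.
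By the Markov property, the probability that all of them start within $2r_0$ of $x_0$ and none is good is at most $2^{-\lfloor1/t\rfloor}$.
A good block that starts at step $k$ contributes at least $sJ_k^{-1}J_k^{-\top}$ to $\Gamma_n$.
This is at least $(s/4)I\ge t^{L_1}I$ when $\|J_k\|\le2$.
Lemma~\ref{lem:exit} with $r=r_0$ completes the proof.
\end{proof}

\section{Decay of the characteristic function}\label{app:decay}
We begin with an estimate on the cube $\{\pm1\}^{\mathcal I}$, where $\mathcal I$ is finite.
Let $\E_s$ be the uniform average and $|g|_2=(\E_s|g|^2)^{1/2}$.
Write $g=\sum_S\hat g(S)\prod_{k\in S}s_k$, and denote by $g_{<d}$ and $g_{\ge d}$ the parts of degree below $d$ and at least $d$.
Put $D_kg=\frac12(g|_{s_k=1}-g|_{s_k=-1})$, $D_S=\prod_{k\in S}D_k$, and
\[
\cE_d(g)=\sum_{|S|=d}|D_Sg|_2^2=\sum_S\binom{|S|}d|\hat g(S)|^2\ \ge\ |g_{\ge d}|_2^2 .
\]
We use Bonami's inequality: a real function $v$ of degree at most $d$ satisfies $(\E_s|v|^p)^{1/p}\le(p-1)^{d/2}|v|_2$ for $p\ge2$ \cite[Chapter 9]{OD}.

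\begin{lemma}\label{lem:cube}
Let $R\ge3$ be an integer, let $g$ be real with $\cE_2(g)\le1$, and let $w$ be complex. Then
\[
|\E_s[we^{ig}]|\le\cE_R(w)^{1/2}+C_R|w|_2\Big(\cE_R(g)^{1/2}+\cE_2(g)^{R/2}+\E_s\exp\Big(-\frac18\sum_k\sin^2D_kg\Big)\Big).
\]
\end{lemma}
\begin{proof}
Write $g=g_{<2}+v+g_{\ge R}$, so that $|v|_2^2\le\cE_2(g)\le1$.
Replace $w$ by $w_{<R}$, drop $g_{\ge R}$, and replace $e^{iv}$ by its Taylor polynomial of degree $R-1$.
By the Cauchy--Schwarz and Bonami inequalities, these three changes cost at most the first three terms of the bound.
What remains is $\E_s[Pe^{ig_{<2}}]$, where $P$ has degree at most $R^2$ and $|P|_2\le C_R|w|_2$.

Let $\sigma_k=\sin^2\hat g(\{k\})$.
The coefficient of $e^{ig_{<2}}$ at $S$ has squared modulus $\prod_{k\in S}\sigma_k\prod_{k\notin S}(1-\sigma_k)$.
Since $\one\{|S|\le R^2\}\le2^{R^2-|S|}$, the sum of these over $|S|\le R^2$ is at most $2^{R^2}\prod_k(1-\sigma_k/2)$.
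Therefore
\[
|\E_s[Pe^{ig_{<2}}]|\le C_R|w|_2\exp\Big(-\frac14\sum_k\sigma_k\Big).
\]
Finally, $\sum_k|D_kg-\hat g(\{k\})|_2^2=\sum_{|S|\ge2}|S|\hat g(S)^2\le2\cE_2(g)\le2$.
Hence $\E_s\sum_k\sin^2D_kg\le2\sum_k\sigma_k+4$, and Jensen's inequality gives the last term.
\end{proof}

Call $\Theta\in(0,\infty]$ \emph{admissible} if there are $\ell,c>0$ with $P_\ell\ge1/2$ and
\begin{equation}\label{eq:adm}
P_\ell-\big|\E[e^{i\theta\cdot\xi}\one\{|\xi|\le\ell\}]\big|\ge c\min(|\theta|^2,1)\qquad\text{for }|\theta|\le\Theta .
\end{equation}
For large $\ell$, the law of $\xi$ given $|\xi|\le\ell$ has nonsingular covariance.
So some finite $\Theta_0>0$ is always admissible.
The left side of \eqref{eq:adm} is nondecreasing in $\ell$ and converges uniformly to $1-|\E e^{i\theta\cdot\xi}|$.
Thus every finite $\Theta$ is admissible in case~1 of Theorem~\ref{thm:Edge}.
Cram\'er's condition implies the condition of case~1, so $\Theta=\infty$ is admissible in case~2.

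Put $L=L_1+6$ and $C_1=2\sup_{|y-x_0|\le1}\|B(y)\|$.

\begin{proposition}\label{prop:decay}
For every $N$, the following holds once $b$ is small enough in terms of $N$.
Let $\Theta$ be admissible, $|x-x_0|\le r_0$, $t=n\eps\le1$ and $t^{-L}\le|\zeta|\le t^L/\eps$.
Let $\Psi$ be a tame map independent of $\xi_0,\dots,\xi_{n-1}$, and let $w$ be regular in $z_0,\dots,z_{n-1}$.
Then, for small $\eps$,
\[
\big|\E[we^{i\zeta\cdot\Psi(Y_n)}]\big|\le Ct^N+C\,\PP\big(C_1\sqrt\eps\,|\zeta|\,\|\nabla\Psi(Y_n)\|>\Theta\big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Let $\lambda=|\zeta|$, $g=\zeta\cdot\Psi(Y_n)$ and $\varpi=t/\lambda$.
Then $g/\lambda$ is regular, $\varpi\le t$, $\varpi n=t^2/(\lambda\eps)\ge1$, and $\eps\le t^{2L}$.
Take $\ell$ from \eqref{eq:adm} and assume $\ell\sqrt\eps\le b$.

\emph{Step 1: random signs.}
For each $k<n$, draw two independent copies of $\xi$, and let an independent uniform sign $s_k$ decide which is called $\xi_k$ and which $\xi_k'$.
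Independently mark each index with probability $\varpi$, and let $m$ be the number of marks.
Let $\mathcal I$ consist of the marked $k$ with $|\xi_k|\le\ell$ and $|\xi_k'|\le\ell$.
This set does not depend on the signs.
Conditionally on everything except $(s_k)_{k\in\mathcal I}$, both $g$ and $w$ are functions on the cube $\{\pm1\}^{\mathcal I}$.

Let $|S|=d$, and condition on values of $(\xi_k,\xi'_k)_{k\in S}$ bounded by $\ell$.
Then $D_Sw$ is an integral of a mixed derivative of $w$ over $d$ segments of length at most $2\ell\sqrt\eps$.
By regularity its $L^p$ norm is $O(\eps^{d/2})$.
Given the marks, Minkowski's and Jensen's inequalities therefore bound $\cE_d(w)$ in $L^p$ by $C(m\eps)^d$.
Since $\varpi n\ge1$, we have $\|m\|_p\le C_p\varpi n$ for all $p$.
The same argument applies to $g/\lambda$, so
\[
\|\cE_d(w)\|_p\le C\varpi^d\le Ct^d,\qquad\|\cE_d(g)\|_p\le C\lambda^2\varpi^d\le Ct^d\qquad(d\ge2).
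\]
In particular, $\PP(\cE_2(g)>1)=O(t^{2N})$.
Lemma~\ref{lem:cube} with $R\ge2N$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:red}
|\E[we^{ig}]|\le Ct^N+C\Big(\E\exp\Big(-\frac18\sum_{k\in\mathcal I}\sin^2D_kg\Big)\Big)^{1/2}.
\end{equation}

\emph{Step 2: linearization.}
Put
\[
\theta_k=\sqrt\eps\,\nabla_{z_k}g=\sqrt\eps\,B(Y_k)^\top J_{k+1}^{-\top}\eta,\qquad\eta=J_n^\top\nabla\Psi(Y_n)^\top\zeta .
\]
For $k\in\mathcal I$, Taylor's formula gives $s_kD_kg=\frac12\theta_k\cdot(\xi_k-\xi_k')+r_k$.
Given the marks, $r_k\one\{k\in\mathcal I\}$ is $O(\lambda\eps)$ in every $L^p$.
Thus $\|\sum_{k\in\mathcal I}r_k^2\|_p\le C\varpi n\lambda^2\eps^2\le Ct^2$.
Outside an event of probability $O(t^{2N})$ we therefore have
\[
\sum_{k\in\mathcal I}\sin^2D_kg\ge\frac12\sum_{k<n}U_k-1,\qquad U_k=\one\{k\in\mathcal I\}\sin^2\frac{\theta_k\cdot(\xi_k-\xi'_k)}2 .
\]

\emph{Step 3: averaging over the marks and the copies.}
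Now condition on $\Psi$ and $(\xi_k)_{k<n}$, which determine all the $\theta_k$.
The $U_k$ are then independent and take values in $[0,1]$.
If $|\theta_k|\le\Theta$, then \eqref{eq:adm} shows that the conditional mean of $U_k$ is at least
\[
\tfrac12c\,\varpi\,\one\{|\xi_k|\le\ell\}\min(|\theta_k|^2,1).
\]
By Lemmas~\ref{lem:exit} and \ref{lem:nondeg} and tameness, the following hold outside an event of probability $O(t^{2N})$:
\[
\max_{k\le n}|Y_k-x_0|\le1,\quad\max_{k\le n}\|J_k-I\|\le\tfrac14,\quad\Gamma_n\ge t^{L_1}I,\quad\|\nabla\Psi(Y_n)^{\pm1}\|\le1/t .
\]
Suppose in addition that $C_1\sqrt\eps\lambda\|\nabla\Psi(Y_n)\|\le\Theta$.
Then $|\theta_k|\le\min(\Theta,C_1\sqrt\eps\lambda/t)$ for all $k$, and
\[
\sum_k\one\{|\xi_k|\le\ell\}|\theta_k|^2=\eta^\top\Gamma_n\eta\ge\tfrac12\lambda^2t^{L_1+2}.
\]
So the conditional means of the $U_k$ add up to at least
\[
c'\varpi\lambda^2t^{L_1+2}\min\Big(1,\frac{t^2}{\eps\lambda^2}\Big)\ge c't^{L_1+5}\min\Big(\lambda,\frac1{\eps\lambda}\Big)\ge\frac{c'}t .
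\]
Any $U\in[0,1]$ satisfies $\E e^{-U/16}\le e^{-\E U/32}$.
Hence the conditional expectation of $\exp(-\frac1{16}\sum_kU_k)$ is at most $e^{-c'/(32t)}$.
Inserting this and the probabilities of the excluded events in \eqref{eq:red} proves the claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:BE} and \ref{thm:Edge}}\label{app:main}
From now on $Y_k=Y_{0,k}(x_0)$.
Fix $\gamma\in(1/2,1)$ and an admissible $\Theta\ge\Theta_0$, and put
\[
\delta=\max(C_1\sqrt\eps/\Theta,\ \eps^\gamma),\qquad c_*=\min(1/8,1-\gamma)/L,\qquad n_*=\lceil\eps^{c_*-1}\rceil,\qquad t_*=n_*\eps .
\]
Then $\eps^\gamma\le\delta\le C\sqrt\eps$ and $\eps^{c_*}\le t_*\le2\eps^{c_*}$.
In this appendix, neither $b$ nor the constants depend on $\Theta$.
Only the required smallness of $\eps$ does.

A \emph{kernel} is an even Schwartz probability density $\rho$ on $\R^D$ whose Fourier transform $\hat\rho$ is supported in the unit ball.
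Kernels exist: square the Fourier transform of an even bump function and normalize.
If $\rho$ is a kernel, so is the normalization of $(1+|x|^2)\rho(x)$.
Let $\nu,\nu'$ have density $\rho$ and be independent of each other and of everything else.
Define
\[
Z=Y_{n_*}+\delta\nu,\qquad
\tY_k=\begin{cases}Y_k&(k<n_*)\\Y_{n_*,k}(Z)&(k\ge n_*),\end{cases}\qquad
Y^\circ=\tY_K+\delta\nu'.
\]

For $1\le\lambda\le1/\delta$, let $n(\lambda)=n_*$ if $\lambda\ge\eps^{-1/4}$, and $n(\lambda)=n_*+\lceil\lambda^{-1/L}/\eps\rceil$ otherwise.
Since $\eps\le1/\lambda$, we have $n(\lambda)\eps\le4\lambda^{-c_*}$.
Fix $\lambda_0$ so that this is at most $1/2$ for $\lambda\ge\lambda_0$.
For any $N$ and small enough $b$, Lemma~\ref{lem:exit} gives
\begin{equation}\label{eq:near}
\PP\big(|Y_{n_*}-x_0|+\delta|\nu|>r_0/2\big)\le C\eps^{2N},\qquad
\PP\Big(\max_{k\le n(\lambda)}|\tY_k-x_0|>r_0\Big)\le C\lambda^{-2N}\quad(\lambda\ge\lambda_0).
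\end{equation}

\begin{lemma}\label{lem:global}
For every $N$, the following holds if $b$ is small enough.
Let $\lambda=|\zeta|\in[\lambda_0,1/\delta]$ and $n(\lambda)\le k\le K$.
Let $\Psi$ be a tame map independent of $(\nu,\xi_0,\dots,\xi_{k-1})$.
Let $w$ be a tame function such that $w(x)$ is regular in $z_{n_*},\dots,z_{k-1}$, uniformly for $|x-x_0|\le1$, and suppose that $(w,\Psi,\xi_{n_*},\dots,\xi_{k-1})$ is independent of $Z$.
Then
\[
\big|\E[w(Z)e^{i\zeta\cdot\Psi(\tY_k)}]\big|\le C\lambda^{-N}.
\]
\end{lemma}
\begin{proof}
Let $\chi$ be a smooth cutoff that equals $1$ within $r_0/2$ of $x_0$ and vanishes beyond distance $r_0$.
Put $\Psi'=\Psi\circ Y_{n_*,k}$ and $G(x)=\chi(x)\E[w(x)e^{i\zeta\cdot\Psi'(x)}]$.
By \eqref{eq:near} and the Cauchy--Schwarz inequality, it suffices to bound $\E G(Z)$.

\emph{Case $\lambda<\eps^{-1/4}$.}
The steps from $n_*$ to $n(\lambda)$ have total duration $t\in[\lambda^{-1/L},2\lambda^{-1/L}]$, so $t^{-L}\le\lambda\le t^L/\eps$.
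Apply Proposition~\ref{prop:decay} to these steps, with exponent $NL$, the value $\Theta_0$, and the tame map $\Psi\circ Y_{n(\lambda),k}$.
Since $\sqrt\eps\lambda\le\eps^{1/4}$, the probability in that proposition is smaller than any power of $\eps$.
Hence $\sup|G|\le C\lambda^{-N}$.

\emph{Case $\lambda\ge\eps^{-1/4}$.}
If $\eps^{-1/8}\le|\zeta'|\le1/\delta$, then $t_*^{-L}\le|\zeta'|\le t_*^L/\eps$ and $C_1\sqrt\eps|\zeta'|\le\Theta$.
Apply Proposition~\ref{prop:decay} to the first $n_*$ steps, with the identity map, amplitude $1$ and exponent $(N+D+1)/c_*$.
The probability term vanishes, so for small $\eps$,
\[
|\E e^{i\zeta'\cdot Z}|\le\eps^{N+D}\quad(\eps^{-1/8}\le|\zeta'|\le1/\delta).
\]
For $|\zeta'|>1/\delta$ we have $\E e^{i\zeta'\cdot Z}=0$, by the choice of $\rho$.

The vector field $v=(\nabla\Psi')^{-1}\zeta/\lambda$ is tame and satisfies $v\cdot\nabla e^{i\zeta\cdot\Psi'}=i\lambda e^{i\zeta\cdot\Psi'}$.
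Integrating by parts $j\ge0$ times in $x$ gives
\[
\Big|\int G(x)e^{-i\zeta'\cdot x}dx\Big|\le C_j(\br{\zeta'}/\lambda)^j .
\]
We use a large $j$ for $|\zeta'|\le\eps^{-1/8}$ and $j=0$ elsewhere.
Fourier inversion yields
$|\E G(Z)|\le C\eps^{(j-D)/8}+C\delta^{-D}\eps^{N+D}\le C\eps^N\le C\lambda^{-N}$.
\end{proof}

\begin{lemma}\label{lem:llt}
The Schwartz function $p_1$ of Theorem~\ref{thm:Edge} exists.
If $b$ is small enough, then $Y^\circ$ has a density $p^\circ$, and for every $l$,
\[
|p^\circ(x)-p_0(x)-\sqrt\eps\,p_1(x)|\le C\sqrt\eps\,\tau^\gamma\br x^{-l}.
\]
\end{lemma}
\begin{proof}
Fix a multi-index $\alpha$.
Let $\varphi(x)=(ix)^\alpha e^{i\zeta\cdot x}$ with $\lambda=|\zeta|\le1/\delta$, and let $u(t,x)=\E\varphi(X_{1-t}(x))$.
We first claim that for any $N$, and for $b$ small enough independently of $\alpha$,
\begin{equation}\label{eq:four1}
|\E\varphi(\tY_K)-\E\varphi(x_T)|\le C\sqrt\eps\,\br\zeta^{4-N}.
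\end{equation}
The difference is the sum over $k<K$ of the expectations of \eqref{eq:step} at $x=\tY_k$, plus the insertion term
\[
\delta\int_0^1\E\big[\nu\cdot\nabla u(t_*,Y_{n_*}+\sigma\delta\nu)\big]d\sigma .
\]
For $\lambda\le\lambda_0$ the claim follows at once, so let $\lambda>\lambda_0$.
The right side of \eqref{eq:step}, including its first term, is an integral of functions
\[
h(x)=c(x)\,\partial^\beta u\big(t,(1-\sigma)x+\sigma F_z(x)\big),\qquad|\beta|\le4,
\]
against measures of total variation $O(\eps^{3/2})$.
We show that $\E h(\tY_k)=O(\lambda^{4-N})$.
\begin{itemize}
\item Let $k\ge n(\lambda)$.
Differentiating under the expectation gives $h(x)=\lambda^4\E[\Phi(x)e^{i\zeta\cdot\Psi(x)}]$.
Here $\Psi=X_{1-t}\circ((1-\sigma)\mathrm{id}+\sigma F_z)$ is a tame map and $\Phi$ is tame, both built from an independent Wiener process.
Apply Lemma~\ref{lem:global} with $w=\Phi\circ Y_{n_*,k}$.
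\item Let $k<n(\lambda)$, so that $t\le1/2$.
If $|x-x_0|\le r_0$ and $b$ is small, the argument of $\partial^\beta u$ lies within $2r_0$ of $x_0$, and \eqref{eq:KS} applies.
Elsewhere we use \eqref{eq:near} and the fact that $|h|$ is at most $\lambda^4$ times a polynomial.
\end{itemize}
The argument of the second item also bounds the insertion term by $C\delta\lambda^{1-N}$.
Summing over $k$ proves \eqref{eq:four1}.

Next, $\E\nu=0$ and $Y_{n_*,K}$ is tame, so Taylor's formula gives $\E\varphi(\tY_K)-\E\varphi(Y_K)=O(\delta^2\br\zeta^2)$.
Since $\delta^2\le C\sqrt\eps\,\tau$, Lemma~\ref{lem:smooth} yields
\begin{equation}\label{eq:four2}
|\E\varphi(\tY_K)-\E\varphi(x_T)-\sqrt\eps\Lambda(\varphi)|\le C\sqrt\eps\,\tau\br\zeta^7 .
\end{equation}
Divide \eqref{eq:four1} and \eqref{eq:four2} by $\sqrt\eps$ and let $\eps\to0$ with $\zeta$ fixed.
This gives $|\Lambda(\varphi)|\le C\br\zeta^{4-N}$.
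Now $\Lambda(\varphi)=\partial_\zeta^\alpha\Lambda(e^{i\zeta\cdot x})$ does not depend on $b$, so $N$ is arbitrary here.
Hence $p_1$ exists and is Schwartz.

Fix $N$ with $(N-4)(1-\gamma)\ge D+8$.
The left side of \eqref{eq:four2} is at most
\[
C\sqrt\eps\min(\tau\br\zeta^7,\br\zeta^{4-N})\le C\sqrt\eps\,\tau^\gamma\br\zeta^{-D-1}.
\]
The characteristic function of $Y^\circ$ is $\hat\rho(\delta\zeta)\E e^{i\zeta\cdot\tY_K}$, which vanishes for $|\zeta|>1/\delta$.
Since $\rho$ is even, every derivative of $(\hat\rho(\delta\zeta)-1)(\hat p_0+\sqrt\eps\hat p_1)(\zeta)$ has $L^1$ norm $O(\delta^2)$.
By the Leibniz rule, every derivative of the Fourier transform of $p^\circ-p_0-\sqrt\eps p_1$ therefore has $L^1$ norm $O(\sqrt\eps\,\tau^\gamma)$.
Fourier inversion finishes the proof.
\end{proof}

\begin{lemma}\label{lem:remove}
If $b$ is small enough and $[f]\le1$, then $\E|f(Y_K)-f(Y^\circ)|\le C\delta$.
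\end{lemma}
\begin{proof}
Define
\[
H(x)=1+\sum_{1\le|\beta|\le D+1}\int_{|y|<2}|\partial^\beta Y_{n_*,K}(x+y)|^2dy,\qquad
V=(1+|\nu|^2)(1+|\nu'|^2)H(Z).
\]
We have $Y_K=Y_{n_*,K}(Z-\delta\nu)$.
By Sobolev's inequality there is $C_2\ge1$ such that $|Y_K-Y^\circ|<C_2\delta\sqrt V$ whenever $\delta|\nu|\le1$.

Consider the measure $A\mapsto\E[V\one\{Y^\circ\in A\}]$.
Up to a constant, the first two factors of $V$ only replace $\rho$ by another kernel $\rho_1$.
The Fourier transform of the measure is thus a constant times $\hat\rho_1(\delta\zeta)\,\E[H(Z)e^{i\zeta\cdot\tY_K}]$, where $\nu$ now has density $\rho_1$.
By Lemma~\ref{lem:tame}, we may apply Lemma~\ref{lem:global} for this kernel with $k=K$, $\Psi=\mathrm{id}$, $N=D+1$ and $w(x)=H(x)Y_{n_*,K}(x)^\alpha$.
It shows that each derivative of the Fourier transform is bounded in $L^1$.
Hence the measure has a density bounded by $C\br x^{-\kappa}$.

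Let $E=\{2C_2\delta\sqrt V\le1\}$ and $r_j=2^{j+1}C_2\delta$.
On $E$ we have $\delta|\nu|\le1$.
Splitting $E$ according to $4^j\le V<4^{j+1}$ gives
\[
\E\big[|f(Y_K)-f(Y^\circ)|\one_E\big]
\le\sum_{j\ge0,\ r_j\le1}4^{-j}\,\E\big[V\osc_{r_j}f(Y^\circ)\big]
\le C\sum_{j\ge0}4^{-j}r_j\le C\delta .
\]
Finally, $\PP(E^c)\le C\delta^2$ by Markov's inequality, and $Y_K$ and $Y^\circ$ have bounded moments of all orders.
So $E^c$ contributes $O(\delta)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:BE} and \ref{thm:Edge}]
Fix $b$ small enough for Lemmas~\ref{lem:llt} and \ref{lem:remove}, and let $[f]\le1$.
It remains to undo the truncation.
The argument for \eqref{eq:gron} with $p=q$ applies to the untruncated scheme and gives $\E[\br{y_k}^q\mid y_j]\le C\br{y_j}^q$ for $j\le k$.
Also $\br{y_{k+1}}\le C\br{y_k}(1+\sqrt\eps|\xi_k|)$.
Both bounds hold for $Y$ as well, and $y_K=Y_K$ unless some increment is truncated.
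Therefore
\[
\E|f(y_K)-f(Y_K)|\le\sum_{k<K}\E\big[(\br{y_K}^q+\br{Y_K}^q)\one\{\sqrt\eps|\xi_k|>b\}\big]
\le C\eps^{q/2-1}\E\big[|\xi|^q\one\{\sqrt\eps|\xi|>b\}\big].
\]
The right side is $o(\eps^{q/2-1})$.
Together with Lemma~\ref{lem:remove}, and Lemma~\ref{lem:llt} with $l>q+D$, this gives
\begin{equation}\label{eq:final}
\Delta(\eps)\le C\Big(\frac{\sqrt\eps}\Theta+\eps^\gamma+\sqrt\eps\,\tau^\gamma\Big)+o(\eps^{q/2-1})
\end{equation}
for small $\eps$, with $C$ independent of $\Theta$.

Take $\Theta=\Theta_0$ and $\gamma=3/4$.
Since $|\int fp_1|\le C$, \eqref{eq:final} proves Theorem~\ref{thm:BE} for small $\eps$.
For the remaining values of $\eps$ it follows from the moment bounds.

In case~1 of Theorem~\ref{thm:Edge}, \eqref{eq:final} gives $\limsup_{\eps\to0}\Delta(\eps)/\sqrt\eps\le C/\Theta$ for every finite $\Theta\ge\Theta_0$, so the limit is $0$.
In case~2 we take $\Theta=\infty$.
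Since $q\ge4$ and $\tau=O(\sqrt\eps)$, \eqref{eq:final} gives $\Delta(\eps)=O(\eps^\gamma)$.
\end{proof}

\end{document}
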